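# CALIBRATED BANZHAF: FEATURE-WISE MASKING PROBABILITIES ACHIEVE NEAR-OPTIMAL FIDELITY FOR EVERY MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Banzhaf gives each feature its own masking probability and tunes these probabilities to a user's criterion. We determine how close such tuning can come to the best additive explanation. For every model and every $L_p$ error, $1\le p\le\infty$, some choice of probabilities is optimal up to a universal constant, and two probability levels in $[1/4,3/4]$ suffice. For the maximum error and unrestricted probabilities, the best constant is exactly 2. In contrast, linear attribution methods and size-based coalition weights lose a factor of order $\sqrt d$ on $d$ features, even when the weights are tuned to the model. We then determine the achievable factor, up to universal constants, for every symmetric norm of the residuals. The hardest norm costs $\Theta(d^{1/4})$. Finally, we give a calibration algorithm whose $L_p$ guarantee is optimal, up to a constant, among all black-box methods with the same sufficiently large polynomial query budget. The main tool is a nonlinear extension of Montgomery-Smith's inequality for Rademacher sums.

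## 1 INTRODUCTION

Feature attribution summarizes a prediction by one number per input feature. In the game-theoretic approach, the model defines a game $v$ on subsets of features, and each feature receives an average of its marginal contributions (Lundberg & Lee, 2017). The scores are read as an additive surrogate of $v$. Their fidelity depends on the coalition weights used in the average.

The Shapley and Banzhaf values fix these weights in advance. Dynamic Banzhaf (Anonymous, n.d.) lets feature $i$ join a coalition with its own probability $w_i$ and optimizes $\mathbf w$. Its premise is that a user's criterion determines an optimal attribution, which calibration can approach. The evidence for this premise has been empirical.

The premise is not obvious. The scores are polynomials in $\mathbf w$, and the score of feature $i$ does not even depend on $w_i$. The optimal attribution need not be reachable, so the question is whether something nearly as good always is.

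We answer this question for every criterion that is a symmetric norm of the surrogate's residuals. We make four contributions:

- We prove that calibration is optimal up to a universal constant for every game, under every $L_p$ error and every tail mean of the error (Theorems 1 and 2).
- We give a formula, exact up to universal constants, for the best factor under an arbitrary symmetric norm (Theorem 3).
- We give a calibration algorithm that uses polynomially many model evaluations, with a matching lower bound on its approximation factor (Theorem 4).
- We show that linear methods and tuned size-based weights lose a factor of order $\sqrt d$ (Theorem 5).

## 2 RELATED WORK

### 2.1 FIXED AND TUNED COALITION WEIGHTS

Dynamic Banzhaf values are gradients of the multilinear extension of Owen (1972). They solve a least-squares problem under the masking distribution itself (Marichal & Mathonet, 2011). That objective changes with $\mathbf w$, whereas our criterion stays fixed as $\mathbf w$ varies. Kwon & Zou (2022) and Li & Yu (2023) tune weights that depend only on coalition size.

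Linear attribution methods are known to be unreliable for several tasks (Bilodeau et al., 2024; Li et al., 2026a). In response, Li et al. (2026a) average gradients along an optimization path. Li et al. (2026b) use the best $L_p$ additive fit directly and establish its axiomatic properties. That fit is our benchmark: we ask whether expected marginal contributions under independent masks can compete with it.

Chierichetti et al. (2015) and Feige et al. (2017) fit additive functions in the maximum norm within a factor $O(\sqrt d)$. They also show that polynomially many queries cannot do much better. Our query lower bound uses their hard instance.

### 2.2 GRADIENT INEQUALITIES

Theorem 1 has two classical predecessors. For additive games, it is a form of the lower bound on Rademacher sums due to Montgomery-Smith (1990) and Hitczenko (1993). For the maximum norm, a point with small gradient is provided by the approximate Rolle theorem of Azagra et al. (1997). Theorem 1 treats arbitrary functions at every tail level, down to $L_1$.

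Our proof steers a discrete version of the jump martingale of Eldan & Gross (2022). Perturbed jump rates on the cube were used by Chen (2025) to study Talagrand's convolution conjecture.

## 3 METHOD

### 3.1 DEFINITION

Let $N=\{1,\dots,d\}$ with $d\ge2$. For a game $v:2^N\to\mathbb R$ and $\mathbf w\in[0,1]^d$, the Dynamic Banzhaf value is

$$\psi_i(v,\mathbf w)=E\,[v(S\cup i)-v(S\setminus i)],\tag{1}$$

where $S$ contains each $j$ independently with probability $w_j$. We call $\mathbf w$ *two-level* if $\mathbf w\in\{\alpha,1-\alpha\}^d$ for some $\alpha\in[1/4,3/8]$.

A *criterion* $X$ is a norm on games that is unchanged by permuting the $2^d$ values or changing their signs. We normalize it by $\|1\|_X=1$. The error of an attribution $\phi\in\mathbb R^d$ and the optimal error are

$$\operatorname{err}_X(v,\phi)=\min_{c\in\mathbb R}\Big\|S\mapsto v(S)-c-\sum_{i\in S}\phi_i\Big\|_X,\qquad \operatorname{opt}_X(v)=\min_\phi\operatorname{err}_X(v,\phi).\tag{2}$$

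The *price* $\mathcal P(X)$ is the least $A$ such that every game has some $\mathbf w$ with $\operatorname{err}_X(v,\psi(v,\mathbf w))\le A\operatorname{opt}_X(v)$.

The main examples are the $L_p$ norms under the uniform distribution and the *tail means*

$$T_s(f)=\max\{E[g|f|]:0\le g\le2^s,\ Eg\le1\},\qquad s\ge0.$$

Thus $T_s(f)$ averages $|f|$ over the worst $2^{-s}$ fraction of coalitions. In particular, $T_0$ is the $L_1$ norm and $T_d$ is the $L_\infty$ norm.

We encode coalitions as $y\in\{-1,1\}^d$ and probabilities as $x=2\mathbf w-\mathbf 1$, and call $x$ two-level when $\mathbf w$ is. Let $P_x$ be the product distribution with mean $x$. The multilinear extension is $v(x)=E_xv(y)$, and $\psi(v,\mathbf w)=2\nabla v(x)$. With $\ell_a(y)=\langle a,y\rangle$, the surrogates in (2) take the form $c+\ell_{\phi/2}$.

### 3.2 NEAR-OPTIMAL FIDELITY WITH TWO MASKING LEVELS

For $s\ge1$, define

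$$U_s=\{u\in\mathbb R^d:\|u\|_\infty\le1,\ \|u\|_2^2\le s\},\qquad K_s(a)=\max_{u\in U_s}\langle a,u\rangle.$$

These norms run from $K_1(a)=\|a\|_2$ to $K_d(a)=\|a\|_1$.

**Theorem 1 (Small gradients from tail means).** *For every game $h$ and every $s\ge1$, there is a two-level $x$ such that*

$$K_s(\nabla h(x))\le104\,T_s(h).\tag{3}$$

All proofs are in Appendix B. The theorem says that a function whose gradient is large everywhere must have a heavy tail. We apply it to the residual of the best additive fit. It then supplies masks under which this residual contributes little to the attribution.

**Theorem 2 (Near-optimality of calibration).** *Let $X$ be an $L_p$ norm, $1\le p\le\infty$, or a tail mean. Every game $v$ has a two-level $\mathbf w$ with*

$$\operatorname{err}_X(v,\psi(v,\mathbf w))\le209\operatorname{opt}_X(v).$$

*Moreover, $\mathcal P(L_\infty)\le2$ for every $d$, and no smaller constant holds for all $d$.*

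No monotonicity, smoothness or bound on the interaction order is assumed.

### 3.3 THE PRICE OF AN ARBITRARY CRITERION

Given a criterion $X$, put

$$r_s=\min\{K_s(a):\|\ell_a\|_X=1\},\qquad s=1,\dots,d.$$

Let $\tau(y)$ be the first index $i$ with $y_i=-1$, or $d$ if there is none. Define

$$G(y)=r_{\tau(y)},\qquad\kappa(X)=1/\|G\|_X.\tag{4}$$

This definition involves only additive games and one further evaluation of the norm.

**Theorem 3 (Price of a criterion).** *For every criterion $X$,*

$$\kappa(X)/720\le\mathcal P(X)\le722\,\kappa(X),$$

*and the upper bound is achieved with two-level probabilities. Furthermore:*

*(a) Always $\kappa(X)\le\sqrt2\,d^{1/4}$. For $\|f\|_X=\max(\|f\|_2,\,d^{-1/4}\|f\|_\infty)$, we have $\kappa(X)\ge d^{1/4}/\sqrt2$.*

*(b) If $S$ in (1) may follow any game-dependent distribution, the price is still $\Omega(\kappa(X)/\log d)$.*

Part (a) marks a limit of calibration. A user can obtain near-optimal squared error or near-optimal maximum error, but a criterion combining the two can cost $d^{1/4}$. By part (b), dependent masks improve the price of any criterion by at most a logarithmic factor. This also covers arbitrary averages of Dynamic Banzhaf values.

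### 3.4 CALCULATING THE MASKING PROBABILITIES

Theorem 1 is constructive. We run a randomized gradient ascent on $h$ and keep the resulting coalition distribution within a bounded density ratio of uniform. The total ascent is then at most a constant times a tail mean, so some gradient along the way is small.

Set $\delta=1/(4d)$, $\theta=\delta/(1-\delta)$ and $\rho_k=\frac12(1-2\delta)^{d-k}$ for $0\le k\le d$. Let $q(y,y')$ be the kernel that flips each coordinate independently with probability $\delta$. For $u\in U_s$, define

$$\lambda_u(y,y')=\begin{cases}1+\theta\langle u,y\rangle&\text{if }y'=y,\\1-u_iy_i&\text{if }y'\text{ differs from }y\text{ only in coordinate }i,\\1&\text{otherwise.}\end{cases}$$

**Algorithm 1.** Draw $Y_0$ uniformly and set $\Lambda_0=1$. For $k=1,\dots,d$:

1. Set $x_k=\rho_kY_{k-1}$ and compute an estimate $g_k$ of $\nabla h(x_k)$.
2. If $\Lambda_{k-1}\le2^{s+2}$, choose $u_k\in U_s$ maximizing $\langle u_k,g_k\rangle$. Otherwise set $u_k=0$.
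3. Draw $Y_k=y'$ with probability $q(Y_{k-1},y')\lambda_{u_k}(Y_{k-1},y')$.
4. Set $\Lambda_k=\Lambda_{k-1}\lambda_{u_k}(Y_{k-1},Y_k)$.

Return a point $x^*=x_k$ for which $K_s(g_k)$ is smallest.

**Theorem 4 (Black-box calibration).** *Consider games with $\|v\|_\infty\le1$. Let $\eta\in(0,1)$, $n\ge2$ and $A_{p,n}=1+\sqrt{\min(p,d)/\ln n}$. There is a universal constant $C$ such that the following hold.*

*(a) Let $X$ be as in Theorem 2. Given any attribution $\phi$, Algorithm 1 can be run with $O(d^4/\eta^2)$ evaluations of $v$ so that, with probability at least $3/4$, it finds a two-level $\mathbf w$ with*

$$\operatorname{err}_X(v,\psi(v,\mathbf w))\le C\operatorname{err}_X(v,\phi)+\eta.$$

*(b) With no attribution supplied, $n+O(d^4/\eta^2)$ evaluations suffice to find, with probability at least $2/3$, a two-level $\mathbf w$ with*

$$\operatorname{err}_{L_p}(v,\psi(v,\mathbf w))\le CA_{p,n}\operatorname{opt}_{L_p}(v)+\eta.$$

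*(c) Suppose an algorithm makes at most $n$ evaluations and, on every such game, outputs with probability at least $2/3$ a vector of $L_p$ error at most $A\operatorname{opt}_{L_p}(v)+1/d$, where $A\ge1$. Then $A\ge A_{p,n}/C$.*

Part (a) converts any additive explanation into a Dynamic Banzhaf value of comparable fidelity. Part (b) gives a universal constant factor with polynomially many evaluations for all $p\le\ln d$. Taking $\eta=1/d$, parts (b) and (c) match for every budget above a constant times $d^6$.

## 4 COMPARISON WITH BASELINES

### 4.1 SETUP

We compare worst-case guarantees with two families of methods.

- **Linear methods** are linear maps from games to $\mathbb R^d$ that return $\phi$ on every game $c+\sum_{i\in S}\phi_i$. They include the Shapley value and Dynamic Banzhaf with any fixed $\mathbf w$.
- **Size-based weights** give convex combinations of $\phi^{(0)},\dots,\phi^{(d-1)}$, where $\phi_i^{(k)}$ averages $v(S\cup i)-v(S)$ over the $k$-subsets of $N\setminus i$. The combination may depend on the game, so this family includes optimally tuned weighted Banzhaf and Beta Shapley values.

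### 4.2 FAITHFULNESS

**Theorem 5 (Lower bounds for the baselines).** *Let $d$ be even and $X\in\{L_1,L_\infty\}$. For every linear method, there is a nonzero game on which its output satisfies*

$$\operatorname{err}_X(v,\phi)\ge(\sqrt d/8-1)\|v\|_X.\tag{5}$$

*There is also a single nonzero game on which (5) holds for all size-based weights.*

Since $\operatorname{opt}_X(v)\le\|v\|_X$, both families lose a factor $\Omega(\sqrt d)$. Theorem 2 therefore needs probabilities that depend both on the game and on the feature.

The separation extends to rankings. The area over the perturbation curve of a ranking $\pi$ is

$$\operatorname{AOPC}(\pi)=\frac1{d+1}\sum_{k=1}^d\big(v(N)-v(N\setminus\{\pi(1),\dots,\pi(k)\})\big).$$

The *regret* of an attribution is the largest AOPC minus the AOPC of its decreasing ranking.

**Corollary 6 (Deletion curves).** *Every game has a Dynamic Banzhaf value with regret at most $4\operatorname{opt}_{L_\infty}(v)$, however ties are broken. For even $d$, there is a game with $\operatorname{opt}_{L_\infty}(v)\le3\sqrt d$ on which all size-based weights have regret at least $(1/4-o(1))d$.*

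### 4.3 SENSITIVITY

The sample bound of Anonymous (n.d.) depends on the masks through

$$\max_iw_i(1-w_i)\cdot\Big(\sum_i\frac1{w_i(1-w_i)}\Big)^2.$$

Its minimum is $4d^2$, attained by the ordinary Banzhaf value. For two-level probabilities it is at most $16d^2/3$. The two-level masks of Theorems 2–4 thus increase that bound by a factor of at most $4/3$.

## 5 CONCLUSION

Feature-wise masking probabilities can match the best additive explanation of any model up to a universal constant, under every $L_p$ error and tail mean. For other symmetric criteria, formula (4) gives the factor that is achievable and unavoidable.

The results have several limits. Apart from the factor 2, the constants are not optimized. The guarantees are most informative when a good additive explanation exists, and they do not imply that the exact AOPC optimum is reachable. Calibration gives up linearity and may treat interchangeable features differently. Finally, our criteria weight all coalitions equally, and strongly nonuniform reference distributions remain open.

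## A PROPERTIES OF THE CRITERIA

Norms $\|\cdot\|_p$ of functions use the uniform probability measure. Norms of vectors in $\mathbb R^d$ are unnormalized. We use four standard facts.

**(F1)** For $s\le t$, the definition gives $T_s\le T_t\le2^{t-s}T_s$. Hölder's inequality gives $T_s(f)\le2^{s/p}\|f\|_p$.

**(F2)** If $T_s(f)\le T_s(g)$ for all $s\in[0,d]$, then $\|f\|_X\le\|g\|_X$ for every criterion. This is Ky Fan's dominance theorem (Bhatia, 1997, Chapter IV). It applies whenever $|g|$ stochastically dominates $|f|$.

**(F3)** By convexity and sign symmetry, $\|c+\ell_a\|_X\ge\|\ell_a\|_X$, and $\|\ell_a\|_X$ is a nondecreasing function of $|a_1|,\dots,|a_d|$. In particular,

$$\operatorname{err}_X(v,\phi)\ge\|\ell_{\phi/2}\|_X-\|v\|_X.\tag{6}$$

**(F4)** For $1\le s\le t$, we have $K_s\le K_t\le\sqrt{t/s}\,K_s$. By duality,

$$K_s(a)=\min_{a=a'+a''}\big(\|a'\|_1+\sqrt s\,\|a''\|_2\big).$$

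Applying the Khintchine and Hoeffding inequalities to $a''$ gives

$$\|\ell_a\|_s\le K_s(a),\qquad P\big(|\ell_a|>2K_s(a)\big)\le2e^{-2s}.$$

We also use $\|\ell_a\|_1\ge\|a\|_2/\sqrt3$, and $\|f\|_{2s}\le3\|f\|_s$ for affine $f$ and $s\ge1$. These follow from the fourth-moment bound $Ef^4\le3(Ef^2)^2$ and hypercontractivity (O'Donnell, 2014, Chapters 9–10).

## B PROOFS

### B.1 PROOF FOR THEOREM 1

We analyze Algorithm 1 with possibly inexact gradients. Put

$$\zeta=\max_k\|g_k-\nabla h(x_k)\|_1,\qquad\mathcal E=\{\Lambda_d\le2^{s+2}\}.$$

We prove that

$$P(\mathcal E)>0.825,\qquad E\big[1_{\mathcal E}K_s(\nabla h(x^*))\big]\le\tfrac{256}3T_s(h)+2E\zeta.\tag{7}$$

Bernoulli's inequality gives $\rho_k\in[1/4,1/2]$, so every $x_k$ is two-level. With exact gradients, (7) implies (3), because $256/(3\cdot0.825)<104$.

**One step.** Under $q$, the probability of no flip is $q_0=(1-\delta)^d$. The probability of flipping only a given coordinate is $q_1=\theta q_0$. We have

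$$\frac3{16d}\le q_1\le\frac1{4d},\qquad\theta\le\frac1{3d}.$$

Let $u\in U_s$. Then $0\le\lambda_u\le2$, and

$$\sum_{y'}q(y,y')\lambda_u(y,y')=1+q_0\theta\langle u,y\rangle-q_1\langle u,y\rangle=1.$$

So step 3 uses a probability distribution. By Cauchy–Schwarz,

$$\sum_{y'}q(y,y')\lambda_u(y,y')^2=1+q_1\|u\|_2^2+q_1\theta\langle u,y\rangle^2\le1+q_1s(1+\theta d)\le1+\frac s{3d}.\tag{8}$$

Let $y^{(i)}$ be $y$ with coordinate $i$ flipped. Multilinearity gives

$$\sum_{y'}q(y,y')h(\rho_ky')=h(\rho_{k-1}y),\qquad h(\rho_ky)-h(\rho_ky^{(i)})=2\rho_ky_i\,\partial_ih(\rho_ky).$$

Together these yield the exact identity

$$\sum_{y'}q(y,y')\lambda_u(y,y')h(\rho_ky')=h(\rho_{k-1}y)+2q_1\rho_k\langle u,\nabla h(\rho_ky)\rangle.\tag{9}$$

**The likelihood ratio.** By (8), the conditional mean of $\Lambda_k/\Lambda_{k-1}$ is at most $1+s/(3d)$. Hence $E\Lambda_d\le e^{s/3}$, and Markov's inequality gives

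$$P(\mathcal E^c)\le e^{s/3}2^{-s-2}\le e^{1/3}/8<0.175.$$

Once $\Lambda_k$ exceeds $2^{s+2}$, it never changes again. Therefore $\Lambda_d\le2^{s+3}$ on every path. On $\mathcal E$, every $u_k$ is a maximizer.

Consider a reference run that computes $g_k,u_k,\Lambda_k$ by the same rules but draws each $Y_k$ from $q(Y_{k-1},\cdot)$. In that run $Y_d$ is uniform. The actual run has density $\Lambda_d$ with respect to the reference run. So the actual law of $Y_d$ has density at most $2^{s+3}$ with respect to the uniform distribution.

Given $Y_d$, draw a coalition from $P_{\rho_dY_d}$. This operation preserves the uniform distribution, so the coalition has a density $g\le2^{s+3}$. The function $|g-1|/8$ is admissible in the definition of $T_s$. Since $Eh(\rho_0Y_0)=Eh$, we obtain

$$Eh(\rho_dY_d)-Eh(\rho_0Y_0)=E[(g-1)h]\le8T_s(h).$$

Summing (9) now gives

$$\sum_{k=1}^d2q_1\rho_k\,E\langle u_k,\nabla h(x_k)\rangle\le8T_s(h).\tag{10}$$

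**The returned point.** Always $\langle u_k,g_k\rangle\ge0$, and on $\mathcal E$ this inner product equals $K_s(g_k)$. Since $K_s\le\|\cdot\|_1$, the choice of $x^*$ implies

$$\langle u_k,\nabla h(x_k)\rangle\ge1_{\mathcal E}K_s(\nabla h(x^*))-2\zeta\quad\text{for every }k.$$

The coefficients in (10) sum to at least $3/32$. This proves (7). ∎

### B.2 PROOF FOR THEOREM 2

Write $v=c+\ell_b+h$ with $\|h\|_X=\operatorname{opt}_X(v)$. Since $\nabla v(x)=b+\nabla h(x)$,

$$\operatorname{err}_X(v,\psi(v,\mathbf w))\le\|h\|_X+\|\ell_{\nabla h(x)}\|_X.\tag{11}$$

Let $a=\nabla h(x)$, with $x$ supplied by Theorem 1 at the indicated value of $s$. Facts (F1) and (F4) give the following bounds.

- For $L_p$ with $p<\infty$, take $s=p$. Then $\|\ell_a\|_p\le K_p(a)\le208\|h\|_p$.
- For $T_t$ with $t\ge1$, take $s=t$. Then $T_t(\ell_a)\le2K_t(a)\le208T_t(h)$. This includes $L_\infty$.
- For $T_t$ with $t<1$, take $s=1$. Then $T_t(\ell_a)\le2^tK_1(a)\le104\cdot2^tT_1(h)\le208T_t(h)$.

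With (11), these prove the factor 209.

**The factor 2.** We recall the approximate Rolle argument. Replacing $h$ by $-h$ if needed, assume $h(0)\ge0$. For $\gamma>\|h\|_\infty$, the function $h(x)-\gamma\|x\|_\infty$ is negative on the boundary of $[-1,1]^d$. It therefore has an interior maximizer $x$.

For $\|u\|_\infty\le1$ and small $t>0$, maximality gives $h(x+tu)-h(x)\le\gamma t$. Hence $\|\nabla h(x)\|_1\le\gamma$. By compactness, some $x$ satisfies $\|\nabla h(x)\|_1\le\|h\|_\infty$, and (11) gives $\mathcal P(L_\infty)\le2$.

**Sharpness.** Fix $\varepsilon\in(0,1)$ and a large even $m$. Choose orthogonal $z,z'\in\{-1,1\}^m$ and let $Z=\{\pm z,\pm z'\}$. On $m+1$ features, define

$$v(y_0,y)=\begin{cases}1+\varepsilon&y=\pm z,\\-1-\varepsilon&y=\pm z',\\y_0&\text{otherwise.}\end{cases}$$

Then $\operatorname{opt}_{L_\infty}(v)\le1+\varepsilon$. Writing $v_\xi$ for the value at $y=\xi\in Z$, we have

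$$v(x_0,x)=x_0+\sum_{\xi\in Z}(v_\xi-x_0)P_x(\xi),\qquad\varepsilon\le|v_\xi-x_0|\le3.$$

Let $(a_0,a)$ be the gradient at any point, so that $a_0=1-P_x(Z)$. We show that the corresponding attribution has error at least 2.

Suppose $P_x(Z)\le\varepsilon$. The residual $v-a_0y_0-\ell_a$ averages at least $2$ over the points $(-1,\pm z)$ and at most $-2$ over $(1,\pm z')$. No intercept brings the error below 2.

Otherwise some $\xi\in Z$ has $P_x(\xi)>\varepsilon/4$. For every $\xi'$,

$$|\partial_iP_x(\xi')|=\tfrac12P_x(y_j=\xi'_j\text{ for all }j\ne i).$$

Thus $\|\nabla P_x(\xi)\|_1\ge m\varepsilon/8$. The expected Hamming distance from $y$ to $\xi$ is at most $-\ln P_x(\xi)\le\ln(4/\varepsilon)$. For $\xi'\in Z\setminus\{\xi\}$, the displayed event forces a distance of at least $m/2-1\ge m/4$. Markov's inequality gives $\|\nabla P_x(\xi')\|_1\le2\ln(4/\varepsilon)$. Hence

$$\|a\|_1\ge m\varepsilon^2/8-18\ln(4/\varepsilon)\ge4$$

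for large $m$, and (6) again gives error at least 2. Letting $\varepsilon\to0$ finishes the proof. ∎

### B.3 PROOF FOR THEOREM 3

By (F4), $r_s\le r_t\le\sqrt{t/s}\,r_s$ for $s\le t$. Also $P(\tau\ge s)=2^{1-s}$ for integers $1\le s\le d$.

**Upper bound.** Given $h$, let $x^{(s)}$ satisfy (3) for $s=1,\dots,d$. Put $\mu=\min_s\|\ell_{\nabla h(x^{(s)})}\|_X$. The definition of $r_s$ gives

$$\mu r_s\le K_s(\nabla h(x^{(s)}))\le104T_s(h).$$

For an integer $1\le s<d$, Jensen's inequality and $E[\tau\mid\tau>s]\le s+2$ give

$$T_s(G)=E[r_\tau\mid\tau>s]\le r_s\sqrt{(s+2)/s}\le\sqrt3\,r_s.$$

Also $T_d(G)=r_d$. For real $t\in[0,d]$, take $s=\max(1,\lceil t\rceil)$. Then (F1) yields

$$\mu T_t(G)\le104\sqrt3\,T_s(h)\le361T_t(h).$$

By (F2), $\mu\le361\kappa\|h\|_X$. Taking $h=\ell_a\ne0$ shows that $361\kappa\ge1$. So (11) gives $\mathcal P(X)\le722\kappa$.

**Lower bound.** We build a game of size comparable to $G$ whose gradient is large everywhere.

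Set $s_0=1$. While $s_j<d$, let $s_{j+1}$ be the least integer $s\le d$ with $r_s\ge2r_{s_j}$, or $d$ if there is none. The sequence ends at $s_J=d$. Write $b_j=r_{s_j}$. These numbers at least double at each step except possibly the last, and $r_s\le\sqrt2\,r_{s-1}$. Therefore

$$b_{j+1}\le3b_j,\qquad\sum_{i\le j}b_i\le3b_j,\qquad J\le1+\tfrac12\log_2d.\tag{12}$$

Choose vectors $a^j\ge0$ with $\|\ell_{a^j}\|_X=1$ and $K_{s_j}(a^j)=b_j$. Set $f_j=\ell_{a^j}/b_j$. Since $\|a^j\|_2\le b_j$, each $f_j$ has variance at most 1 under every $P_x$, and one flip changes it by at most 2. Moreover, $|f_J|\le1$.

Let $[t]$ denote $t$ clipped to $[-10,10]$. Define on the vertices

$$h=b_0[f_0]+\sum_{j=1}^Jb_j\,1\{|f_{j-1}|>2\}\big([f_j]+10\operatorname{sgn}f_{j-1}\big).\tag{13}$$

Each summand is nondecreasing in both $f_{j-1}$ and $f_j$. It is therefore nondecreasing in every coordinate of $y$.

*The gradient is large.* Fix $x\in[-1,1]^d$, and let $j$ be the first index with $|f_j(x)|\le6$. By Chebyshev's inequality, with $P_x$-probability at least $1/2$, both $f_j(y)$ and $f_{j-1}(y)$ are within 2 of their means. When $j=0$, we omit all conditions on $f_{j-1}$.

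At such a vertex and all its neighbors, $|f_j|\le10$, while $|f_{j-1}|>2$ with a fixed sign. The $j$th term of (13) therefore has gradient $a^j$ at this vertex. Every term has nonnegative gradient at every vertex, so

$$\nabla h(x)=E_x\nabla h(y)\ge a^j/2\quad\text{coordinatewise}.\tag{14}$$

By (F3), $\|\ell_{\nabla h(x)}\|_X\ge1/2$ for every $x$.

*The game is small.* Let $\tau'(y)$ be the largest $s_j$ with $|f_j(y)|>2$, or 1 if there is none. By (12) and (13), $|h|\le180\,r_{\tau'}$. For $2\le s\le d$, (F4) gives

$$P(\tau'\ge s)\le\sum_{t\ge s}2e^{-2t}\le2^{1-s}=P(\tau\ge s).$$

Thus $\|h\|_X\le180/\kappa$ by (F2).

Apply the definition of the price to $h$. Using (6) and $\mathcal P(X)\ge1$, we get

$$\tfrac12\le(\mathcal P(X)+1)\|h\|_X\le360\,\mathcal P(X)/\kappa.$$

This is the claimed lower bound.

**Part (a).** Since $G\ge r_1$, we have $\kappa\le1/r_1$. Next, $\|\ell_a\|_X\le\|a\|_1$ gives $r_d\ge1$, and hence $G\ge\sqrt{\tau/d}$.

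Let $a$ attain $r_1$. For integers $1\le s<d$,

$$P(|\ell_a|>2r_1\sqrt s)\le2e^{-2s}\le P(\tau>s),$$

and always $|\ell_a|\le r_1\sqrt d$. So $2r_1\sqrt\tau$ stochastically dominates $|\ell_a|$. By (F2),

$$1\le2r_1\|\sqrt\tau\|_X\le2r_1\sqrt d/\kappa.$$

Multiplying the two bounds on $\kappa$ gives $\kappa^2\le2\sqrt d$.

For the stated example, both $a=e_1$ and $a=d^{-3/4}\mathbf 1$ have $\|\ell_a\|_X=1$. Hence $G\le\min(1,d^{-1/4}\sqrt\tau)$. Since $E\tau\le2$, we get $\|G\|_X\le\sqrt2\,d^{-1/4}$.

**Part (b).** Under a coalition distribution $\nu$, the attribution of the game (13) is $2E_\nu\nabla h(y)$. Each vertex satisfies (14) for some $j$, and one index accounts for $\nu$-mass at least $1/(J+1)$. For this index, $E_\nu\nabla h\ge a^j/(2J+2)$. The lower bound above loses only a factor $J+1=O(\log d)$. ∎

### B.4 PROOF FOR THEOREM 4

**Part (a).** Let $h=v-c-\ell_{\phi/2}$, where $c$ is the best intercept. The algorithm needs only $\nabla h=\nabla v-\phi/2$, so it need not know $c$.

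For $y\sim P_x$, the variable $v(y)(y_i-x_i)/(1-x_i^2)$ has mean $\partial_iv(x)$. For two-level $x$, its variance is at most $4/3$. One evaluation gives this estimator for all $i$. Averaging $m$ fresh samples at each step gives

$$(E\zeta)^2\le\sum_{k=1}^dd\,E\|g_k-\nabla h(x_k)\|_2^2\le\frac{4d^3}{3m}.$$

By (7) and Markov's inequality, with probability at least $0.775$,

$$K_s(\nabla h(x^*))\le20\big(86T_s(h)+2E\zeta\big).$$

Choose $s$ as in Appendix B.2 and take $m$ to be a large constant times $d^3/\eta^2$. The estimates there prove the claim with $dm$ evaluations.

**Part (b).** We obtain a starting attribution by regression, using the small-ball method of Mendelson (2015). We may assume that $n\ge d^2$ and that $n$ exceeds a large universal constant, since the extra samples fit in the stated budget.

Draw $n$ uniform coalitions and minimize the empirical $L_p$ error $\|\cdot\|_{p,n}$ over affine functions. Let $h$ be the residual of a best population fit. Let $f=c+\ell_a$ be the difference between the two fits. With probability at least $39/40$,

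$$\|f\|_{p,n}\le2\|h\|_{p,n}\le80\|h\|_p.\tag{15}$$

This follows from Markov's inequality for finite $p$ and always holds for $p=\infty$.

Put $s=\min(p,(\ln n)/20)\ge1$. For every affine $f$, the Paley–Zygmund inequality and (F4) give

$$P(|f|\ge\|f\|_s/2)\ge9^{-s}/4.$$

For $f\ne0$, this event is a disjoint union of two halfspaces. The expected largest deviation between the empirical and true measures of halfspaces is $O(\sqrt{d/n})$ (Vershynin, 2018, Theorem 8.3.23). Here $\sqrt{d/n}\le n^{-1/4}$, while $9^{-s}\ge n^{-1/8}$. So, with probability at least $39/40$, all these events have empirical frequency at least $9^{-s}/8$. In that case

$$\|f\|_{p,n}\ge\|f\|_{s,n}\ge\|f\|_s/144.$$

Theorem 1 applied to $f$ gives $K_s(a)\le208\|f\|_s$. Combining these bounds with (15) and (F4),

$$\|\ell_a\|_p\le K_{\min(p,d)}(a)\le\max\Big(1,\sqrt{\min(p,d)/s}\Big)K_s(a)=O(A_{p,n})\|h\|_p.$$

The empirical fit therefore has error $O(A_{p,n})\operatorname{opt}_{L_p}(v)$. Apply part (a) to it. The total failure probability is at most $0.3$.

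**Part (c).** Set $t=\sqrt{2d\ln(20n)}$. For $\xi\in\{-1,1\}^d$, let

$$v_\xi=\big(\ell_\xi-\operatorname{clip}_{[-t,t]}(\ell_\xi)\big)/d.$$

Then $\|v_\xi\|_\infty\le1$ and $\operatorname{opt}_{L_p}(v_\xi)\le t/d$.

Fix the algorithm's random seed, and let $2a$ be its output on the zero game. Choose $\xi$ uniformly. By Hoeffding's inequality and a union bound, with probability at least $0.9$, both $v_\xi$ and $v_{-\xi}$ vanish on all queries of that run. The algorithm then outputs $2a$ on both games.

At least one of $\|\ell_{a-\xi/d}\|_p$ and $\|\ell_{a+\xi/d}\|_p$ is at least $\|\ell_{\mathbf 1}\|_p/d$. By (F3), the error on $v_\xi$ is thus at least $(\|\ell_{\mathbf 1}\|_p-t)/d$ with probability at least $0.45$ over $\xi$ and the seed. Since $0.45>1/3$, the assumed guarantee forces

$$\|\ell_{\mathbf 1}\|_p\le(A+1)t+1\le3At.$$

With $s=\min(p,d)$, Theorem 1 gives $\|\ell_{\mathbf 1}\|_p\ge K_s(\mathbf 1)/208=\sqrt{sd}/208$. Together with $A\ge1$, this proves the claim. ∎

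### B.5 PROOF FOR THEOREM 5

By (6), it suffices to find games with $\|\ell_{\phi/2}\|_X\ge(\sqrt d/8)\|v\|_X$.

**Linear methods.** We use the classical averaging argument for projections (Rudin, 1962). Let $\Phi$ be the method, and set $h_\xi(y)=h(\xi_1y_1,\dots,\xi_dy_d)$. Expanding $h$ in monomials gives $E_\xi[\xi_i\Phi_i(h_\xi)]=2\partial_ih(0)$ for uniform $\xi$. By convexity, some $\xi$ satisfies

$$\|\ell_{\Phi(h_\xi)/2}\|_X\ge\|\ell_{\nabla h(0)}\|_X.$$

Take $h=\operatorname{sgn}\ell_{\mathbf 1}$ for $L_\infty$ and $h=\prod_i(1+y_i)$ for $L_1$. In both cases $\|h_\xi\|_X=1$, and the right side equals $E|\ell_{\mathbf 1}|\ge\sqrt{d/3}$.

**Size-based weights.** Fix signs $\xi_i$ with $\sum_i\xi_i=0$, and put $D(S)=\sum_{i\in S}\xi_i$.

For $L_\infty$, let $h$ be $D$ clipped to $[-3\sqrt d,3\sqrt d]$. The average of $\xi_j\xi_l$ over distinct $j,l\in N\setminus i$ is nonpositive. Hence a uniform $k$-subset of $N\setminus i$ has $ED(S)^2\le d$, and $|D(S)|\le2\sqrt d$ with probability at least $3/4$.

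The quantity $\xi_i(h(S\cup i)-h(S))$ equals 1 on this event and is always nonnegative. So all size-based weights give

$$\xi_i\phi_i\ge3/4\quad\text{for every }i.\tag{16}$$

Therefore $\|\ell_{\phi/2}\|_\infty\ge3d/8\ge(\sqrt d/8)\|h\|_\infty$.

For $L_1$, choose for each $0\le k\le d$ a $k$-set $S_k$ with $D(S_k)=\min(k,d-k)$. Set $h(S_k)=\binom dk$, and let $h$ vanish elsewhere. Then $\|h\|_1=1$, and

$$\phi_i^{(k)}=\frac d{k+1}1\{i\in S_{k+1}\}-\frac d{d-k}1\{i\notin S_k\}.$$

Consequently,

$$\langle\xi,\phi^{(k)}\rangle=\frac d{k+1}D(S_{k+1})+\frac d{d-k}D(S_k)\ge d.$$

Every convex combination has $\|\phi\|_2\ge\sqrt d$. By (F4), $\|\ell_{\phi/2}\|_1\ge\sqrt d/(2\sqrt3)$. ∎

### B.6 PROOF FOR COROLLARY 6

Theorem 2 supplies a Dynamic Banzhaf surrogate within $2\operatorname{opt}_{L_\infty}(v)$ of $v$ at every coalition. Deleting its top $k$ features minimizes the surrogate among all deletions of $k$ features. It therefore minimizes $v$ up to $4\operatorname{opt}_{L_\infty}(v)$. Summing over $k$ proves the first claim.

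For the second claim, take $v=h-D/2$, where $h$ is the clipped game of Appendix B.5. Then $\operatorname{opt}_{L_\infty}(v)\le3\sqrt d$. By (16), every size-based attribution of $v$ has $\xi_i\phi_i\ge1/4$, so it ranks all features with $\xi_i=1$ first.

After $k$ deletions, the remaining coalition has $D=-\min(k,d-k)$. Under the reversed ranking it has $D=\min(k,d-k)$. The regret is therefore at least

$$\frac1{d+1}\sum_{k=1}^d\big(\min(k,d-k)-6\sqrt d\big)\ge\frac{d^2}{4(d+1)}-6\sqrt d.\qquad∎$$
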